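# Particle Paths from Unpaired Snapshots: Identifiability of Generic Non-Crossing Spline Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Unpaired snapshots do not record which particle goes where, so trajectory inference usually selects paths by a least-action or gradient assumption. We show that a generic spline generator needs neither assumption once it has few enough control points. Consider a smooth map from an $m$-dimensional Gaussian latent variable to the $J$ control points of a spline in $\mathbb R^d$, with $m\le d$, whose paths do not cross at the observation times. Under a combinatorial condition on those times, the snapshots of a generic such map determine the law of its entire path, rotation included. Uniqueness holds among all smooth generators of the same size with proper snapshot maps. For cubic splines, the condition can be met with $\lfloor (dJ-m+1)/(d-m+1)\rfloor+1$ snapshots and no fewer. For generic analytic generators it is necessary and sufficient for local identifiability, in which a competitor need only explain an open part of the population. When $m=d$, recovery on compact sets is Hölder stable in the Wasserstein distance, under bounds on derivatives. If, in addition, the paths never cross and every knot interval of a cubic spline contains $6d+2$ snapshots, its endpoints among them, then a finite-dimensional least-squares problem recovers almost every path from $n$ samples per snapshot at rate $n^{-1/2+\beta}$, for every $\beta>0$.

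## 1 Introduction

A destructive assay observes each cell once. The data are distributions at a few times, while the scientific question often concerns individual histories. Even the full curve of distributions leaves these histories open, because motion that preserves the density is invisible (Weinreb et al., 2018). Most methods choose one answer by minimizing a cost, which recovers the truth only if the true motion minimizes that cost.

Neural Wasserstein Splines (NWSP; Banerjee et al., 2026) respond differently. A network maps a latent variable to the control points of a cubic spline. The resulting paths are treated as an arbitrary representation of the marginal curve, and the acceleration penalty is built to ignore them. With NWSP's choice of $T+2$ control points for $T$ snapshots this is justified, since every coupling of the snapshots can then be interpolated by splines.

We ask what happens when the same generator has fewer control points than there are snapshots. The model remains nonparametric in space, and its velocity field may rotate and may depend on time. Nevertheless, past an explicit threshold, the marginals of a generic non-crossing generator determine its paths. Any competing explanation must relabel the particles at each observation time. These relabelings must conserve mass and must also turn splines into splines, and with enough snapshots they cannot do both.

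**Contributions.** All results concern smooth generators whose paths are exact splines and do not cross at the observation times. Section 2 defines these terms and the word "generic".

**(i) Identification of paths.** We give a partition condition on the observation times under which the snapshots of a generic generator determine its path law among smooth competitors with proper snapshot maps. For cubic splines with a full-dimensional latent variable, $d(J-1)+2$ suitably placed snapshots suffice. The coupling of the snapshots is identified even if the knots and the time basis are unknown.

**(ii) A converse.** When the condition fails, a generic analytic generator admits false explanations near almost every particle. The condition therefore characterizes local identifiability.

**(iii) Stable recovery.** For a full-dimensional latent variable, we prove Hölder stability under the same condition, within classes with bounded derivatives. With more snapshots, and paths that never cross, an explicit method recovers almost every path with error proportional to the error in the densities.

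### 1.1 Related work

**Wasserstein splines.** Chen et al. (2018) and Benamou et al. (2019) select a path law by minimizing particle acceleration. Chewi et al. (2021) fit splines along optimal transport maps, and Karimi and Georgiou (2021) regress snapshots on random polynomial curves. We take the generator from Banerjee et al. (2026) and ask when fitting the snapshots already determines it.

**Identifiability from snapshots.** Lavenant et al. (2024) recover diffusions with gradient drift. Guan et al. (2024) treat linear stochastic differential equations, and Nguyen and Malysheva (2026) treat an infinite-dimensional class of fields through conditions on the observed marginals.

The closest result is that of Botvinick-Greenhouse and Yang (2026). They show that more than $2d+1$ generic densities and their pushforwards determine a diffeomorphism of a compact $d$-manifold, and they give a version for time series. Their argument cancels the Jacobian in ratios of densities, which requires the same map to act on every density. In our setting each pair of consecutive snapshots is related by a different unknown map, and that map is seen acting on one density only.

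A recent preprint (arXiv:2612.50449) studies when a coupling is determined by its straight-line interpolation, given both the marginals and the velocity field at all times. We use finitely many marginals and no velocities.

**Genericity and rigidity.** Our problem is a continuum relative of unlabeled sensing (Unnikrishnan et al., 2018), with mass-preserving maps in place of permutations. Our notion of genericity is prevalence (Hunt et al., 1992), and the covering argument follows Sauer et al. (1991) and Hunt and Kaloshin (1999). The partition function in our condition appears in Lovász's (1977) formula for generic sections of subspaces, extended by Raz and Wigderson (2019). Lemma 9 is a special case of that formula. The adjoint argument for Theorem 2(b) is due to Gromov (1986, §2.3.8).

## 2 Preliminaries

Let $B_1,\dots,B_J$ be the clamped B-splines of degree $p\ge1$ on $[0,1]$, with simple interior knots and $L=J-p$ knot intervals. Let $\gamma$ denote the standard Gaussian measure on $\mathbb R^m$, $1\le m\le d$, and also its density. A *generator* is a $C^\infty$ map $C:\mathbb R^m\to\mathbb R^{J\times d}$. It defines paths and marginals
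$$
X_t(z)=\sum_{j=1}^J B_j(t)\,C(z)_j,\qquad \rho_t=(X_t)_\#\gamma .
$$
The observation times are $t_1<\dots<t_T$. Write $b_k=(B_j(t_k))_j$ for the $k$th row of the $T\times J$ collocation matrix $B$. The *snapshot maps* are $X_k=b_kC$, and the snapshots are $\rho_k=(X_k)_\#\gamma$. We assume that $B$ has rank $J$, since otherwise even paired observations would not determine a path.

A generator is *non-crossing* if every $X_k$ is a proper embedding. For $m=d$, this means that every $X_k$ is a diffeomorphism, and we then identify $\rho_k$ with its density.

**Generic generators.** Put $r=2mT^2$ and $\nu=2T(r+1)$. Let $\mathcal P$ be the finite-dimensional space of maps $e^{-|z|^2}Q(z)$, where $Q$ is an $\mathbb R^{J\times d}$-valued polynomial of degree at most $\nu$. A statement holds for *generic* $C$ if, for every generator $C^0$, it holds for $C=C^0+P$ for Lebesgue-almost every $P\in\mathcal P$. For *generic analytic* $C$, we restrict $C^0$ to be real analytic.

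If the snapshot maps of $C^0$ are bi-Lipschitz onto their images, then $C^0+P$ is non-crossing for all small $P$.

**Symmetry can hide the paths.** Some genericity is needed. Let $R$ be the rotation of the plane by a right angle. The two straight-line generators
$$
X_t^\pm(z)=z\pm t\,Rz \tag{1}
$$
turn in opposite directions, yet both have law $\mathcal N(0,(1+t^2)I)$ at every time. Our results show that four snapshots identify almost every small perturbation of either one.

## 3 Recovering Paths from Snapshots

### 3.1 From competing generators to relabelings

Let $C$ be non-crossing and let $U\subset\mathbb R^m$ be open. A *local explanation* on $U$ is a smooth map $\tilde C:U\to\mathbb R^{J\times d}$ such that the maps $\tilde X_k=b_k\tilde C$ are embeddings, $\tilde X_1=X_1$ on $U$, and
$$
(\tilde X_k)_\#(\gamma|_U)=\rho_k|_{\tilde X_k(U)}\qquad(k=1,\dots,T).
$$
It carries part of the first snapshot along splines and reproduces the observed mass wherever it goes. We call $C$ *locally identifiable* if every local explanation is a restriction of $C$.

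The set of $z\in U$ with $\tilde X_k(z)\notin X_k(\mathbb R^m)$ is open and has measure zero, so it is empty. Hence $\tilde X_k=X_k\circ\Phi_k$ for embeddings $\Phi_k$, with $\Phi_1=\mathrm{id}$. These relabelings satisfy
$$
\gamma(\Phi_k)\,|\det D\Phi_k|=\gamma, \tag{2}
$$
and the columns of the $T\times d$ matrix $(X_k\circ\Phi_k)_k$ lie in the range of $B$.

### 3.2 From relabelings to a condition on the times

For nonempty $G\subset[T]=\{1,\dots,T\}$, let $\operatorname{rk}G$ be the rank of the rows $\{b_k:k\in G\}$, and put
$$
\phi(G)=d\operatorname{rk}G-(m-1).
$$

**Partition condition (P).** For every partition of $[T]$ into $g\ge2$ nonempty blocks,
$$
\phi(G_1)+\dots+\phi(G_g)>\phi([T]).
$$

A count of unknowns explains this condition. Suppose that the relabelings agree within blocks and differ between blocks. Then there are $g-1$ unknown maps, each with $m-1$ free functions after (2) is imposed. The spline constraint gives $d(\sum_a\operatorname{rk}G_a-J)$ equations. Condition (P) says that the equations outnumber the free functions for every partition.

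The partition into singletons shows that (P) requires
$$
T\ge T_*:=\left\lfloor\frac{dJ-m+1}{d-m+1}\right\rfloor+1 .
$$

### 3.3 From densities to a single path

Suppose that $m=d$ and that every $X_t$ is a diffeomorphism. By change of variables,
$$
\frac1{\rho_t(X_t(z))}=\pm\frac{\det DX_t(z)}{\gamma(z)}, \tag{3}
$$
with a constant sign. On each knot interval, the right side is a polynomial in $t$ of degree at most $pd$. So the reciprocal density is a polynomial along every true path, and this can be tested one candidate path at a time.

For a spline $\eta$ in our basis and a closed knot interval $I$, fit a polynomial of degree at most $pd$ by least squares to the values $1/\rho_k(\eta(t_k))$, $t_k\in I$. Let $F(\eta)$ be the vector of residuals from all intervals.

**Algorithm 1 (recovery of one path).** The inputs are the snapshots, a starting point $x$ and a radius $R_0$.

1. Form continuous density estimates $\hat\rho_k$ that are positive on $\{|y|\le R_0\}$.
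2. Define $\hat F$ as $F$, with $\hat\rho_k$ in place of $\rho_k$.
3. Return a minimizer $\hat\eta$ of $|\hat F(\eta)|$ over splines with $\eta(0)=x$ and $\|\eta\|_\infty\le R_0$.

This is a problem in $d(J-1)$ real variables.

### 3.4 Theoretical guarantees

We treat uniqueness, its converse, the number of snapshots and stability. The proofs are in Appendix A.

**Do the snapshots determine the paths?**

**Theorem 1 (Identification).** *Assume (P). For generic $C$, if $C$ is non-crossing, the following hold.*

*(a) $C$ is locally identifiable.*

*(b) Let $\tilde C:\mathbb R^m\to\mathbb R^{J\times d}$ be any generator whose snapshot maps are proper and whose $T$ snapshots equal those of $C$. Then $\tilde C=C\circ\Xi$ for a diffeomorphism $\Xi$ that preserves $\gamma$. In particular, the two path laws are equal.*

*(c) Let $\tilde B$ be any real $T\times J$ matrix, with rows $\tilde b_k$, and let $\tilde C$ be a generator. If the maps $\tilde X_k=\tilde b_k\tilde C$ are proper and have laws $\rho_k$, then $(\tilde X_1,\dots,\tilde X_T)$ and $(X_1,\dots,X_T)$ have the same joint law.*

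The competitor is not assumed to be injective or close to $C$. Within this class, the snapshots determine all unobserved marginals and the particle acceleration energy.

The identified motion need not follow the Wasserstein tangent velocity. In (1), the velocity field has curl $\pm2/(1+t^2)$, and small perturbations still have nonzero curl.

**Is the partition condition needed?**

**Theorem 2 (Converse).**

*(a) Suppose that (P) fails. For generic analytic $C$, if $C$ is non-crossing, almost every $z\in\mathbb R^m$ has a neighborhood carrying a local explanation none of whose paths is a path of $C$.*

*(b) Let $m=d$ and $T\le d(J-1)$. For every non-crossing $C$ there is a smooth, compactly supported $w\ne0$ with $b_1w=0$ such that, as $s\to0$, the snapshot densities of $C+sw$ and $C$ differ by $O(s^2)$ uniformly on $\mathbb R^d$.*

By Theorems 1(a) and 2(a), a generic analytic non-crossing generator is locally identifiable if and only if (P) holds. Part (b) concerns complete snapshots. The paths through some starting points move by order $s$, so no Lipschitz bound for paths in terms of densities can hold with so few observations.

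**How many snapshots does the condition take?**

**Proposition 3 (Minimal designs).** *For polynomial paths ($L=1$), condition (P) holds for any $T\ge T_*$ distinct times. For splines of degree $p\ge2$ with any knots, it holds for a suitable set of $T_*$ times and for every finite set containing it.*

| Paths | Latent dimension | $T_*$ |
|---|---|---|
| Straight lines | $m=d$ | $d+2$ |
| One cubic piece | $m=d$ | $3d+2$ |
| Cubic splines | $m=d$ | $d(J-1)+2$ |
| Cubic splines with $J=10$, $d=100$ | $m=16$ | $12$ |

The last row uses the state and latent dimensions of NWSP's highest-dimensional experiment.

**Is the recovery stable?** Let $m=d$. Call a set $\mathfrak C$ of non-crossing generators *bounded* if their snapshot maps and the inverses of those maps are bounded in $C^{r+1}$ on each compact set, uniformly over $\mathfrak C$.

**Theorem 4 (Hölder stability).** *Let $m=d$ and assume (P). There is $\theta>0$, depending only on $d$, $J$ and $T$, such that the following holds for generic $C$, if $C$ is non-crossing. For every bounded class $\mathfrak C$ and compact $\Omega\subset\mathbb R^d$, there is $K$ such that every $\tilde C\in\mathfrak C$ satisfies*
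$$
\sup_{x\in\Omega}\ \sup_{t\in[0,1]}\big|\tilde X_t(\tilde X_{t_1}^{-1}(x))-X_t(X_{t_1}^{-1}(x))\big|\le K\max_k W_1(\rho_k,\tilde\rho_k)^\theta .
$$

Suppose that the snapshots have finite second moments and that we draw $n$ independent samples from each. Let $\tilde C\in\mathfrak C$ fit the empirical measures at least as well as $C$ does, in the largest $W_1$ distance. Then $\max_kW_1(\rho_k,\tilde\rho_k)$ is at most twice the largest sampling error. That error decays polynomially in $n$ (Fournier and Guillin, 2015), so the paths converge at a polynomial rate.

Our exponent $\theta$ is very small. More snapshots give a linear bound.

**Theorem 5 (Recovery of individual paths).** *Let $m=d$. Suppose that every knot, including $0$ and $1$, is an observation time, and that each closed knot interval contains at least $2pd+2$ observation times. For generic $C$, if every $X_t$ is a diffeomorphism, the following holds for almost every $z$.*

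*Let $\eta^*(t)=X_t(z)$ and $R_0\ge\|\eta^*\|_\infty$. There are $K,\varepsilon_0>0$, depending on $C$, $z$ and $R_0$, such that Algorithm 1 started at $x=\eta^*(0)$ satisfies*
$$
\|\hat\eta-\eta^*\|_\infty\le K\varepsilon
\qquad\text{whenever}\qquad
\varepsilon:=\max_k\sup_{|y|\le R_0}|\hat\rho_k(y)-\rho_k(y)|\le\varepsilon_0 .
$$

The densities are smooth. For any $s$, a compactly supported kernel of order $s$ therefore gives the standard uniform rate $\varepsilon=O_P((\log n/n)^{s/(2s+d)})$ on the ball (see Giné and Guillou, 2002). Hence, for every $\beta>0$, almost every path can be estimated with error $O_P(n^{-1/2+\beta})$. The estimates $\hat\rho_k$ need not come from a spline model, so the bound also covers small misspecification.

## 4 Discussion and Conclusion

Whether the paths of a spline generator carry information depends on the number and placement of the snapshots relative to the knots. With as many control points as NWSP uses, the snapshots leave the coupling free. Under (P), they determine the paths of a generic non-crossing generator. This suggests choosing the knots to satisfy (P) when individual histories are the goal.

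The results have limits. They do not cover branching, diffusion or competitors of larger latent dimension. Genericity refers to perturbations in $\mathcal P$, and we do not prove it for the weights of a particular network. The exact converse is local: we have not determined the least $T$ at which complete snapshots give global uniqueness, and it may be smaller than $T_*$. The stability constants are not uniform over generators, and we do not claim that the nonconvex problem in Algorithm 1 can be solved efficiently.

## Appendix A: Proofs

**Standing conventions.** The $j$-jet of a map at a point is its Taylor polynomial of degree $j$. A scalar $j$-jet on $\mathbb R^m$ has $n_j=\binom{j+m}{m}$ coefficients. For a partition $G_1,\dots,G_g$, we write $a(k)$ for the index of the block containing $k$, and we place the first time in $G_1$. Positive constants $K$ and $c$ may change from line to line. They may depend on the generator and on the bound $M$ below, but never on $\delta$ or $\varepsilon$.

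### A.1 Rigidity of relabelings

**Lemma 6 (Interpolation).** *Let $z_1,\dots,z_g$, with $g\le T$, have norm at most $M$ and mutual distances at least $\delta\in(0,1]$. The map sending $P\in\mathcal P$ to its $r$-jets at these points has a linear right inverse of norm at most $K\delta^{-\nu}$.*

*Proof.* Put $\omega_a(z)=\prod_{a'\ne a}|z-z_{a'}|^{2(r+1)}$. Given a jet $f$ at $z_a$, let $Q_a$ be the $r$-jet of $e^{|z|^2}f/\omega_a$ at $z_a$. Then $e^{-|z|^2}\omega_aQ_a$ has jet $f$ at $z_a$ and zero jet at the other points. Its polynomial factor has degree at most $2(r+1)(T-1)+r\le\nu$. The derivatives of $1/\omega_a$ at $z_a$ of order at most $r$ are $O(\delta^{-\nu})$. Summing over $a$ gives the right inverse. ∎

Fix a partition of $[T]$ with $g\ge2$. A *configuration* $\sigma=(y,\psi_2,\dots,\psi_g,\Pi)$ consists of:

- a point $y\in\mathbb R^m$;
- $r$-jets $\psi_a$ at $y$ of maps $\mathbb R^m\to\mathbb R^m$ with invertible derivative;
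- an orthogonal projection $\Pi$ of rank $J$ on $\mathbb R^T$.

Let $\psi_1$ be the jet of the identity. Configurations form a manifold of dimension $m+(g-1)mn_r+J(T-J)$. Define two defects, both as jets at $y$:
$$
\begin{aligned}
V(\sigma)&=\text{the }(r-1)\text{-jet of }\big(\gamma(\psi_a)|\det D\psi_a|-\gamma\big)_{a\ge2},\\
E(\sigma,P)&=\text{the }r\text{-jet of }(I-\Pi)\big(b_k(C^0+P)\circ\psi_{a(k)}\big)_{k\in[T]}.
\end{aligned}
$$
Call $\sigma$ *$M$-bounded* if the values and derivatives of all $\psi_a$ at $y$ have norm at most $M$ and $|\det D\psi_a(y)|\ge1/M$. These configurations form a compact set. Call $\sigma$ *$\delta$-separated* if the points $\psi_a(y)$ have mutual distances at least $\delta$.

**Lemma 7 (Separated configurations have a defect).** *Assume (P). There is $N\ge1$, depending only on $d,m,J,T$, with the following property. For almost every $P$ and every $M$, there is $c>0$ such that*
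$$
|V(\sigma)|+|E(\sigma,P)|\ge c\,\delta^N
$$
*for every partition with $g\ge2$, every $\delta\in(0,1]$ and every $M$-bounded, $\delta$-separated $\sigma$.*

*Proof.* It suffices to treat one partition, one integer $M$ and $P$ in one ball of $\mathcal P$. Put $\kappa=\sum_a\operatorname{rk}G_a-J$ and $q=d\kappa n_r$. Condition (P) says that
$$
d\kappa\ge(g-1)(m-1)+1. \tag{4}
$$

*Mass conservation.* Write $\gamma_a=\gamma(\psi_a)|\det D\psi_a|$, which is positive near $y$. Replacing $\psi_a$ by $\psi_a\circ(\mathrm{id}+su)$ changes $\gamma_a$ by $s\,\nabla\!\cdot(\gamma_au)$ to first order. Every $(r-1)$-jet arises in this way, so $V$ is a submersion. Its level sets have dimension
$$
q'=m+J(T-J)+(g-1)(mn_r-n_{r-1}).
$$
Use finitely many charts in which $V$ is a coordinate projection. For $\varepsilon\le1$, they show that the $M$-bounded configurations with $|V|\le\varepsilon$ can be covered by $K\varepsilon^{-q'}$ balls of radius $\varepsilon$.

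Since $n_r-n_{r-1}=mn_r/(r+m)$, inequality (4) gives
$$
q-q'\ge n_r\Big(1-\frac{(g-1)m}{r+m}\Big)-m-J(T-J)\ge\frac{n_r}2-m-\frac{T^2}4>0 .
$$
The last two steps use $r=2mT^2$ and $n_r>r$.

*The spline constraint.* The space $\{(b_kc_{a(k)})_k:c_1,\dots,c_g\in\mathbb R^J\}\subset\mathbb R^T$ has dimension $J+\kappa$. It therefore contains a $\kappa$-dimensional subspace $H$ of $\ker\Pi$.

Let $\sigma$ be $M$-bounded and $\delta$-separated. Composition with $\psi_a$ is an isomorphism of $r$-jets with bounded inverse. By Lemma 6, we can thus prescribe the jets of all the maps $P\circ\psi_a$ independently, at a cost of $K\delta^{-\nu}$ in the norm of $P$.

The jets whose columns take values in $H$ form a space of dimension $q$, and $I-\Pi$ fixes them. So the linear part of $P\mapsto E(\sigma,P)$ has a right inverse of norm at most $K\delta^{-\nu}$ on a space of dimension $q$. Its $q$th singular value is therefore at least $c\delta^\nu$. Within our ball,
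$$
\operatorname{Leb}\{P:|E(\sigma,P)|\le\varepsilon\}\le K(\varepsilon\delta^{-\nu})^q\qquad(\varepsilon>0). \tag{5}
$$

*Summation.* Call $P$ bad for $(\delta,\varepsilon)$ if some $M$-bounded, $\delta$-separated $\sigma$ has $|V|+|E|\le\varepsilon$. In each covering ball that contains an $M$-bounded, $\delta$-separated configuration, choose one. The map $E$ is Lipschitz in $\sigma$, uniformly over our ball of $P$. A bad $P$ thus has $|E|\le K\varepsilon$ at one of the chosen configurations. By (5), the bad set has outer measure at most
$$
K\varepsilon^{q-q'}\delta^{-\nu q}\le K\varepsilon\,\delta^{-\nu q}.
$$
Take $N=\nu dTn_r+1$, so that $N\ge\nu q+1$. For $\delta=2^{-i}$ and $\varepsilon=\delta^N$, these bounds are summable in $i$. By the Borel–Cantelli lemma, almost every $P$ is not bad for any $i\ge i_0$, where $i_0=i_0(P)\ge1$.

For general $\delta$, use the least $i\ge i_0$ with $2^{-i}\le\delta$. Then $2^{-i}\ge2^{-i_0}\delta$, which proves the bound. ∎

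Relabelings can agree at a point, or nearly agree, without agreeing nearby. The next lemma deals with this by moving the base point.

**Lemma 8 (Rigidity).** *Assume (P). There is $\theta_0>0$, depending only on $d,m,J,T$, such that for generic $C$ and every $M\ge1$ there is $K$ with the following property.*

*Let $\Phi_1=\mathrm{id},\Phi_2,\dots,\Phi_T$ map the ball $U=\{|y-z|<1/M\}$ into $\mathbb R^m$, with $C^{r+1}$ norms at most $M$ and $|\det D\Phi_k|\ge1/M$. Suppose that the columns of $(X_k\circ\Phi_k)_k$ lie in one fixed $J$-dimensional subspace of $\mathbb R^T$ throughout $U$. Then*
$$
\max_k|\Phi_k(z)-z|\le K\varepsilon^{\theta_0},\qquad
\varepsilon:=\max_k\big\|\gamma(\Phi_k)|\det D\Phi_k|-\gamma\big\|_{C^{r-1}(U)} .
$$

*Proof.* Put $\delta_0=\min(1,\max_k|\Phi_k(z)-z|)$, and assume that $\delta_0>0$. We maintain a point $y\in U$, a number $\delta\in(0,1]$ and a nonempty set $\mathcal S$ of unordered pairs such that
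$$
|\Phi_k(y)-\Phi_l(y)|\ge\delta\qquad\text{for all }\{k,l\}\in\mathcal S. \tag{6}
$$
Start with $y=z$, $\delta=\delta_0$ and one pair. Fix a small constant $c_0\in(0,1/2)$. We measure a jet by the largest norm of its Taylor coefficients.

*Case 1: for every pair outside $\mathcal S$, the $r$-jets of $\Phi_k$ and $\Phi_l$ at $y$ differ by at most $c_0\delta^N$.*

Since $2c_0\delta^N<\delta$, the relation "$k=l$ or $\{k,l\}\notin\mathcal S$" is transitive. Its classes form a partition with $g\ge2$. Choose one map from each class, taking $\Phi_1$ from the first. Their jets, together with the projection onto the fixed subspace, form an $M$-bounded, $\delta$-separated configuration $\sigma$.

We have $|V(\sigma)|\le K\varepsilon$. Also $(I-\Pi)(X_k\circ\Phi_k)_k$ vanishes on $U$, and composition with $X_k$ is Lipschitz on bounded sets of jets. Hence $|E(\sigma,P)|\le Kc_0\delta^N$, with $K$ independent of $c_0$. If $c_0$ is small enough, Lemma 7 gives $\varepsilon\ge c\delta^N$, and we stop.

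*Case 2: for some pair outside $\mathcal S$, the $r$-jet of $f=\Phi_k-\Phi_l$ at $y$ exceeds $c_0\delta^N$.*

Norms on polynomials of degree at most $r$ are equivalent. On a ball of radius $h\le1$ about $y$, the Taylor polynomial of $f$ therefore reaches size $c\delta^Nh^r$, while the remainder is at most $Kh^{r+1}$. Take $h=c_1\delta^N$ with $c_1$ small. We obtain $y'$ with
$$
|y'-y|\le h,\qquad |f(y')|\ge c\,\delta^{N(r+1)}.
$$
We also choose $c_1$ so small that $h\le1/(MT^2)$ and that the pairs in $\mathcal S$ remain $\delta/2$ apart at $y'$. Add the new pair to $\mathcal S$, and replace $(y,\delta)$ by $(y',c\,\delta^{N(r+1)})$, where $c\le1/2$. Then (6) still holds.

Case 2 occurs fewer than $T^2$ times, so all the balls used lie in $U$ and the process ends in Case 1. This gives $\varepsilon\ge c\,\delta_0^{1/\theta_0}$, with $1/\theta_0=N(N(r+1))^{T^2}$. Finally, $\max_k|\Phi_k(z)-z|\le2M\delta_0$. ∎

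### A.2 Identification and Hölder stability

*Proof of Theorem 1.* For (a), apply Lemma 8 at each $z\in U$ to the relabelings of Section 3.1, with $M$ large and $\varepsilon=0$. It gives $\Phi_k=\mathrm{id}$. Thus $B\tilde C=BC$, and so $\tilde C=C$ on $U$.

For (b) and (c), the argument of Section 3.1 shows that $\tilde X_k$ takes values in the closed submanifold $X_k(\mathbb R^m)$. Hence $\Xi_k=X_k^{-1}\circ\tilde X_k$ is smooth and proper, and it pushes $\gamma$ to $\gamma$.

The map $\Xi_k$ has no critical point. Indeed, a ball $O$ of radius $h$ about a critical point would satisfy
$$
c\,h^m\le\gamma(O)\le\gamma(\Xi_k(O))=o(h^m).
$$
A proper local diffeomorphism of $\mathbb R^m$ is a covering map, so $\Xi_k$ is a diffeomorphism.

The maps $\Phi_k=\Xi_k\circ\Xi_1^{-1}$ satisfy (2), and $X_k\circ\Phi_k=\tilde b_k\tilde C\circ\Xi_1^{-1}$. Apply Lemma 8 with any $J$-dimensional subspace containing the range of $\tilde B$. It gives $\Phi_k=\mathrm{id}$, so $\tilde X_k=X_k\circ\Xi_1$ for all $k$. This proves (c). When $\tilde B=B$, it also gives $\tilde C=C\circ\Xi_1$. ∎

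*Proof of Theorem 4.* Let $W=\max_kW_1(\rho_k,\tilde\rho_k)$. Put $Y_k=\tilde X_k\circ\tilde X_1^{-1}\circ X_1$ and $\Phi_k=X_k^{-1}\circ Y_k$, where the subscripts index snapshots. Since $\mathfrak C$ is bounded, Lemma 8 applies at every $z\in X_1^{-1}(\Omega)$ with one value of $M$.

By change of variables, $\gamma(\Phi_k)|\det D\Phi_k|=\rho_k(Y_k)|\det DY_k|$, and $\tilde\rho_k(Y_k)|\det DY_k|$ does not depend on $k$. With $f_k=\rho_k-\tilde\rho_k$, it follows that
$$
\gamma(\Phi_k)|\det D\Phi_k|-\gamma=f_k(Y_k)|\det DY_k|-f_1(Y_1)|\det DY_1| .
$$
Thus $\varepsilon\le K\max_k\|f_k\|_{C^{r-1}(\Omega')}$ for a fixed compact set $\Omega'$.

The functions $f_k$ are uniformly bounded in $C^r$ on compact sets. Mollifying at scale $h\le1$ changes them by at most $Kh$ in $C^{r-1}(\Omega')$. Derivatives of the mollifier of order at most $r-1$ have Lipschitz constant at most $Kh^{-r-d}$. Therefore
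$$
\|f_k\|_{C^{r-1}(\Omega')}\le K\big(h+h^{-r-d}W\big).
$$
Optimizing in $h$ gives $\varepsilon\le KW^{1/(r+d+1)}$.

Lemma 8 now bounds $|Y_k(z)-X_k(z)|$ by $KW^\theta$, where $\theta=\theta_0/(r+d+1)$. Since $B$ has rank $J$, the values at the observation times control the whole spline. ∎

### A.3 The converse

Suppose that (P) fails. Among partitions with $g\ge2$, choose one that minimizes $\sum_a\phi(G_a)$. Because (P) fails, it minimizes this sum among all partitions.

Let $\mathcal L_a\subset\mathbb R^{J\times d}$ consist of the matrices whose columns lie in $\operatorname{span}\{b_k^\top:k\in G_a\}$. Its dimension is $d\operatorname{rk}G_a$. Merging the blocks indexed by a nonempty set $S$ cannot lower the sum, so
$$
\sum_{a\in S}\dim\mathcal L_a-\dim\sum_{a\in S}\mathcal L_a\le(m-1)(|S|-1). \tag{7}
$$

**Lemma 9.** *For almost every tuple $(E_1,\dots,E_{m-1})$ of $J\times d$ matrices, the following holds. If $\Lambda_a\in\mathcal L_a$ are orthogonal to every $E_i$ and $\sum_a\Lambda_a=0$, then every $\Lambda_a$ is zero.*

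*Proof.* If a nonzero relation exists, take one with minimal support $S$. Its terms span a space of dimension exactly $|S|-1$, since a second independent relation among them would shorten the support.

By (7), the unit-norm tuples $(\Lambda_a)_{a\in S}\in\prod_{a\in S}\mathcal L_a$ that sum to zero and span dimension $|S|-1$ form a manifold of dimension less than $(m-1)(|S|-1)$, or the empty set. Orthogonality to one such tuple imposes $(m-1)(|S|-1)$ independent linear conditions on $(E_i)$. The exceptional $(E_i)$ therefore lie in finitely many smooth images of manifolds of dimension less than $(m-1)Jd$. ∎

*Proof of Theorem 2(a).* By Lemma 6 and Fubini's theorem, for almost every $P$ the conclusion of Lemma 9 holds with $E_i=\partial_iC(z_0)$, $i<m$, at almost every $z_0$. Fix such $P$ and $z_0$.

*The spline constraint defines a manifold.* Let $\mathrm{pr}_a$ be the orthogonal projection onto $\mathcal L_a$. Define
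$$
\mathcal Z=\{(\zeta,z_1,\dots,z_g)\in\mathbb R^{J\times d}\times(\mathbb R^m)^g:\ \mathrm{pr}_a(\zeta-C(z_a))=0\text{ for all }a\}.
$$
Its equations say that $b_k\zeta=X_k(z_{a(k)})$ for all $k$. It contains the diagonal $\{(C(z),z,\dots,z)\}$.

Consider the linear map
$$
(w,u_1,\dots,u_g)\longmapsto\big(\mathrm{pr}_a(w-DC(z_0)u_a),\ (u_a)_m\big)_a\in\prod_a(\mathcal L_a\times\mathbb R).
$$
If $(\Lambda_a,s_a)_a$ is orthogonal to its range, then $\sum_a\Lambda_a=0$ and $\langle\Lambda_a,\partial_iC(z_0)\rangle=0$ for $i<m$. Lemma 9 gives $\Lambda_a=0$, and then $s_a=0$. So the map is onto.

It follows that $\mathcal Z$ is an analytic manifold near $(C(z_0),z_0,\dots,z_0)$, and that the numbers $(u_a)_m$ can be prescribed freely on its tangent space. Prescribe $(u_1)_m=0$ and subtract the diagonal vector $(DC(z_0)u_1,u_1,\dots,u_1)$. This shows that $(u_2)_m,\dots,(u_g)_m$ can still be prescribed freely when $u_1=0$.

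*Mass conservation is a Cauchy problem.* Choose analytic coordinates $(z,y)$ on $\mathcal Z$ in which $z=z_1$ and the diagonal is $\{y=0\}$. Write $z_a=Z_a(z,y)$, so that $Z_a(z,0)=z$. We seek a function $y(z)$ such that the maps $\Psi_a(z)=Z_a(z,y(z))$ solve
$$
\gamma(\Psi_a)\det D\Psi_a-\gamma=0,\qquad a=2,\dots,g. \tag{8}
$$
The left sides are analytic functions of $(z,y,Dy)$ that vanish at $(z_0,0,0)$. At that point, their derivative with respect to $\partial_my$ is
$$
\dot y\longmapsto\gamma(z_0)\big((\partial_yZ_a\,\dot y)_m\big)_{a\ge2},
$$
which we have just shown to be onto.

Keep $g-1$ coordinates of $y$ on which this derivative is invertible, and set the others to zero. By the implicit function theorem, (8) takes the form
$$
\partial_my=\mathcal H(z,y,\partial_1y,\dots,\partial_{m-1}y),
$$
with $\mathcal H$ analytic near $(z_0,0,0)$. Prescribe a small nonzero constant value of $y$ on the hyperplane through $z_0$ normal to the $m$th axis. The Cauchy–Kovalevskaya theorem gives an analytic solution near $z_0$.

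On a small ball $U$ about $z_0$, we have $y\ne0$ and each $\Psi_a$ is an embedding. Let $\tilde C(z)$ be the $\zeta$-component of the point $(z,y(z))$. Then $b_k\tilde C=X_k\circ\Psi_{a(k)}$, so by (8) $\tilde C$ is a local explanation.

Suppose that $\tilde C(z)=C(z')$ for some $z\in U$ and some $z'$. Injectivity of the snapshot maps gives $\Psi_a(z)=z'$ for all $a$. The point $(z,y(z))$ would then lie on the diagonal, contradicting $y(z)\ne0$. ∎

*Proof of Theorem 2(b).* For compactly supported $w$ and small $s$, the generator $C+sw$ is non-crossing. Its densities are smooth in $s$ and unchanged outside a compact set. Suppose that $b_1w=0$. Then their first derivatives at $s=0$ vanish exactly when
$$
\mathcal Dw:=\big(\nabla\!\cdot(\gamma\,(DX_k)^{-1}b_kw)\big)_{k=2}^T=0 .
$$
The first-order operator $\mathcal D$ maps $d(J-1)$ functions to $T-1<d(J-1)$ functions.

We look for a nonzero scalar-valued differential operator $\mathcal Q$, of order at most $j$, with $\mathcal Q\mathcal D^*=0$. At each point, this is a homogeneous linear algebraic system for the coefficients of $\mathcal Q$. It has $d(J-1)n_j$ unknowns and $(T-1)n_{j+1}$ equations. Since $n_{j+1}/n_j\to1$, it is underdetermined for large $j$.

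On a small ball where the rank of the system is constant, it has a smooth nonzero solution. There $\mathcal D\mathcal Q^*=0$ and $\mathcal Q^*\ne0$. Take $w=\mathcal Q^*\chi$ for a test function $\chi$ in that ball with $\mathcal Q^*\chi\ne0$. ∎

### A.4 Minimal designs

*Proof of Proposition 3.* Adding times preserves (P). Indeed, if a partition splits the original times, the strict inequality persists because $\phi$ is positive and nondecreasing. If it does not, one block already contributes $\phi([T])$ and another contributes a positive amount.

So let $T=T_*$ and put $\mu=d-m+1$. It suffices to show that
$$
\mu|G|\le\phi(G)\qquad\text{for every nonempty proper }G\subset[T]. \tag{9}
$$
For $|G|=T-1$, inequality (9) gives $d\operatorname{rk}G>dJ-\mu$, so $B$ has rank $J$. Summing (9) over a partition with $g\ge2$ then gives $\sum_a\phi(G_a)\ge\mu T_*>\phi([T])$.

*Polynomial paths.* Here $\operatorname{rk}G=\min(|G|,J)$. If $|G|\le J$, then $\phi(G)=d|G|-(m-1)\ge\mu|G|$. Otherwise, (9) follows from $\mu(T_*-1)\le dJ-m+1$.

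*Splines with $p\ge2$.* Put $N_0=0$, $N_L=T_*$ and
$$
N_\ell=\lfloor(d(p+\ell)-m+1)/\mu\rfloor\qquad(0<\ell<L).
$$
Place $N_\ell-N_{\ell-1}$ distinct times in the interior of the $\ell$th knot interval.

The intervals $i+1,\dots,\ell$ involve $s=p+\ell-i$ consecutive B-splines. We claim that they contain at most $(ds-m+1)/\mu$ times of any proper subset $G$. For $i=0$, this follows from the definitions. For $i\ge1$,
$$
\mu(N_\ell-N_i)\le d(\ell-i)+2\mu\le ds-m+1,
$$
because $dp-m+1\ge d+\mu\ge2\mu$.

By the Schoenberg–Whitney theorem in the form given by de Boor (1976), a square submatrix of $B$ with rows and columns in increasing order is invertible exactly when its diagonal has no zero. The B-spline supports are intervals with ordered endpoints, so every matching of times to B-splines that do not vanish there can be reordered to be increasing. Hence $\operatorname{rk}G$ is the largest size of such a matching.

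By König's theorem, there are $G'\subset G$ and a set $\mathcal I$ of B-splines such that $|G'|+|\mathcal I|=\operatorname{rk}G$ and every time in $G\setminus G'$ has all of its $p+1$ nonzero B-splines in $\mathcal I$. Split $\mathcal I$ into maximal runs of consecutive indices, of lengths $s_1,s_2,\dots$. A run of length at most $p$ accounts for no time, and the claim applies to the others. Thus
$$
\mu|G|\le(d-m+1)|G'|+\sum_i(ds_i-m+1)\le d\operatorname{rk}G-(m-1).
$$
This is (9). ∎

### A.5 Recovery of individual paths

Here $m=d$. Fix a closed knot interval $I$ with left endpoint $\tau$. On $I$, the Jacobian $A(t,z)=DX_t(z)$ is a matrix polynomial in $t$ of degree at most $p$. Put $\Delta(t,z)=\det A(t,z)$, and let $F_I$ be the part of $F$ that comes from $I$.

**Lemma 10.** *On the set of real $d\times d$ matrix polynomials $A$ of degree at most $p$ with $A(\tau)$ invertible, every fiber of the map $A\mapsto\det A$ has codimension at least $pd+1$.*

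*Proof.* Write $A(\tau+s)=A_0(I+\sum_{j=1}^ps^jA_j)$. Fixing $\det A$ fixes $\det A_0$, which is one condition. It also fixes the polynomial $h(s)=\det(I+\sum_js^jA_j)$.

Fix $h$ and the off-diagonal entries of $A_1,\dots,A_p$. It suffices to show that only finitely many complex values remain for the $pd$ diagonal entries $y_{ij}=(A_j)_{ii}$.

Suppose that these solutions are unbounded, so that $\Lambda=\max_{i,j}|y_{ij}|^{1/j}\to\infty$ along a sequence. Replace $s$ by $s/\Lambda$ and pass to a subsequence on which $y_{ij}/\Lambda^j\to\bar y_{ij}$. The limit $\bar y$ is nonzero, the off-diagonal terms vanish, and we obtain
$$
\prod_i\Big(1+\sum_j\bar y_{ij}s^j\Big)=1 .
$$
This is impossible, because the left side has positive degree. So the solutions form a bounded complex algebraic set, which is finite. ∎

**Lemma 11 (No false paths).** *Under the assumptions of Theorem 5, for generic $C$ and almost every $z$, the only polynomial path $\eta$ of degree at most $p$ with $\eta(\tau)=X_\tau(z)$ and $F_I(\eta)=0$ is $t\mapsto X_t(z)$.*

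*Proof.* Partition the observation times in $I$ according to the value of $X_k^{-1}(\eta(t_k))$. Call the distinct values $z_1=z,z_2,\dots,z_g$. If $g=1$, then $\eta$ agrees with the true path at more than $p$ times and so equals it. Fix a partition with $g\ge2$.

Consider the map
$$
\Theta(z_1,\dots,z_g,P)=\big(X_{\cdot}(z_a),\ \gamma(z_a)^{-1/d}A(\cdot,z_a)\big)_{a\le g},
$$
defined for distinct $z_a$, with values in tuples $(\xi_a,M_a)_a$ of vector and matrix polynomials of degree at most $p$. The $p+1$ B-splines active on $I$ form a basis of the polynomials of that degree. So $\Theta$ is a submersion, by Lemma 6.

By (3), a false path forces the value of $\Theta$ to satisfy two conditions.

- The vectors $\xi_{a(k)}(t_k)$ are the values of one polynomial of degree at most $p$. This is a linear condition of codimension $d\kappa$, where $\kappa=\sum_a\min(|G_a|,p+1)-(p+1)$.
- Each $M_a(\tau)$ is invertible, and the numbers $\det M_{a(k)}(t_k)$ are the values of one polynomial of degree at most $pd$. On the tuple of determinants, this is a linear condition of codimension $\kappa'=\sum_a\min(|G_a|,pd+1)-(pd+1)$. By Lemma 10, it defines a semialgebraic set of tuples $(M_a)$ of codimension at least $\kappa'$.

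Put $f(j)=d(\min(j,p+1)-1)+\min(j,pd+1)$. Then $f(j)\ge j$ for $j\le pd+1$, and $f(j)=2pd+1$ for larger $j$. There are at least $2pd+2$ times and at least two blocks, so
$$
d\kappa+\kappa'-d(g-1)=\sum_af(|G_a|)-(2pd+1)\ge1 .
$$
The two conditions involve separate variables. Together they define a finite union of submanifolds of codimension greater than $d(g-1)$. Their preimages under $\Theta$ have dimension less than $d+\dim\mathcal P$, so they project to a null set of pairs $(z_1,P)$. Fubini's theorem completes the proof. ∎

**Lemma 12 (Nondegeneracy).** *Under the same assumptions, for generic $C$ and almost every $z$, the derivative of $F_I$ at $t\mapsto X_t(z)$ is injective on polynomials $w$ of degree at most $p$ with $w(\tau)=0$.*

*Proof.* We first show that, generically, $\Delta(\cdot,z)$ has $pd$ distinct complex roots, and that at each root $\lambda$,
$$
\nabla_z\Delta(\lambda,z)^\top\operatorname{adj}A(\lambda,z)\ne0 . \tag{10}
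$$
Let $\mathbf 1$ be the all-ones vector. It suffices that the resultants in $t$ of $\Delta$ with $\partial_t\Delta$ and with $\nabla_z\Delta^\top(\operatorname{adj}A)\mathbf 1$ be nonzero. We take these three polynomials with formal degrees $pd$, $pd-1$ and $2pd$. Both resultants are polynomials in the 2-jet of the generator at $z$.

To see that they do not vanish identically, let the $i$th coordinate of $X_t$ depend only on $z_i$, with derivative
$$
\alpha_i(t,z_i)=\prod_{j=1}^p(t-\lambda_{ij}-z_i),
$$
where the real numbers $\lambda_{ij}$ are distinct. At $z=0$, the roots of $\Delta$ are the $\lambda_{ij}$. At $\lambda_{ij}$, the third polynomial equals $-\partial_t\alpha_i\prod_{l\ne i}\alpha_l^2\ne0$. By Lemma 6 and Fubini's theorem, both resultants are nonzero for almost every $(P,z)$.

Now let $w$ lie in the kernel of the derivative. Differentiating (3) in $z$ gives
$$
\nabla(1/\rho_t)(X_t(z))=\pm A^{-\top}\nabla_z(\Delta/\gamma).
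$$
Hence there is a polynomial $h$ of degree at most $pd$ such that
$$
\nabla_z(\Delta/\gamma)^\top(\operatorname{adj}A)\,w=h\,\Delta
$$
at every observation time in $I$. Both sides have degree at most $2pd$, so they agree for all complex $t$.

At a root $\lambda$ of $\Delta$, this gives $\nabla_z\Delta^\top(\operatorname{adj}A)w=0$. The adjugate of a singular matrix has rank at most one, so (10) implies $\operatorname{adj}A(\lambda)\,w(\lambda)=0$.

The vector polynomial $(\operatorname{adj}A)w$ has degree at most $pd$ and vanishes at all $pd$ roots of $\Delta$. It therefore equals $\Delta\cdot u$ for a constant vector $u$. Multiplying by $A$ gives $w=Au$. Since $w(\tau)=0$ and $A(\tau)$ is invertible, $u=0$. ∎

*Proof of Theorem 5.* Take $P$ and $z$ for which Lemmas 11 and 12 hold on every knot interval. Let $\mathcal K$ be the compact set of splines searched by Algorithm 1. It contains $\eta^*$, and $F(\eta^*)=0$ by (3).

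Apply Lemma 11 to the intervals from left to right, using continuity at the knots. This shows that $\eta^*$ is the only zero of $F$ on $\mathcal K$. In the same way, Lemma 12 shows that $DF(\eta^*)$ is injective on splines that vanish at time $0$. Taylor's theorem near $\eta^*$ and compactness away from it give
$$
\|\eta-\eta^*\|_\infty\le K|F(\eta)|\qquad(\eta\in\mathcal K).
$$
Let $\varepsilon_0$ be half the minimum of the densities $\rho_k$ on $\{|y|\le R_0\}$. For $\varepsilon\le\varepsilon_0$, we have $\sup_{\mathcal K}|\hat F-F|\le K\varepsilon$. Therefore
$$
|F(\hat\eta)|\le|\hat F(\hat\eta)|+K\varepsilon\le|\hat F(\eta^*)|+K\varepsilon\le2K\varepsilon .
$$
Combining the last two displays proves the theorem. ∎
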